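\documentclass[twoside,11pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diam}{diam}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Short proofs for the recovery of a geodesic metric from ordinal information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $E_n$ be a finite subset of a compact geodesic space $E$ of diameter $1$, at Hausdorff distance $\eps$ from $E$.
Le Gouic proved that two estimates, built from comparisons of distances in $E_n$, recover these distances with error $O(\eps\log(e/\eps))$.
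We prove this theorem from a single short lemma, for the same estimates and with a smaller constant.
We then show that comparisons allow one to subtract distances.
This leads, by a still shorter argument, to an explicit estimate with error at most $4\eps$.
\end{abstract}

\section{Introduction}

In non-metric multidimensional scaling, the data tell which of two pairs of objects is the closer one, and nothing about how close they are.
For a metric space $(E,d)$, this amounts to observing
\[
D_d(w,x,y,z)=\mathbf{1}_{d(w,x)\leq d(y,z)}
\]
on a finite set $E_n\subset E$.
The goal is to estimate $d$, up to scale, with an error controlled by the Hausdorff distance $\eps=d_H(E_n,E)$.

\subsection{Earlier results in Euclidean space}

For domains of $\R^k$, consistency is due to \cite{KL} and rates of convergence to \cite{AC}.
On an interval, \cite{EJ} obtain the rate $\eps\log(1/\eps)$ from comparisons within triples.
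Their proof locates a point by comparing it with approximate dyadic points.

\subsection{Geodesic spaces}

\cite{LG} treats every compact geodesic space.
He builds a ruler in $E_n$ by repeated approximate bisection of a diameter, and reads the other distances on it.
His main theorem bounds the error by $\frac{48}{\log 2}\eps(1-\log\eps)$, and he asks whether the logarithm is needed in a bound free of the dimension.
\cite{FMR} use a similar ruler to denoise distances, again with error $O(\eps\log(1/\eps))$.
They also reach $O(\eps)$ in a different model, with a set of observers subject to visibility assumptions.

We give two independent arguments.

The first proves Le Gouic's theorem for his own estimates.
The original proof has four lemmas: a bound on the distortion of the ruler, obtained by two inductions and a case analysis; an explicit lower bound on its depth; a comparison of the upper and lower estimates at every depth; and a calculus inequality.
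We keep only a distortion bound, which we read off one partition of $[0,1]$.
The rest follows because both estimates are nondecreasing functions of the true distance, with known values on the ruler.
The midpoint inequality that we start from is Le Gouic's.
Summing over dyadic intervals, and getting lower bounds from the complementary intervals, is done in \citet[proof of Proposition 3.15]{FMR}.
Our use of monotonicity is close to that of \citet[Proposition 5]{EJ}.

The second argument shows that, if one is free to choose the estimate, no ruler is needed.
It has no midpoints, no chains of points and no depth to select, and it removes the logarithm.
It combines an ordinal subtraction with two classical devices: the expansion of a number along its orbit under the tent map, and the halving of errors in the stability theorem of \cite{Hyers}.
We do not know of an earlier linear bound in Le Gouic's setting.

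\subsection{Plan of the paper}

Section~\ref{sec:construction} defines the estimates and states the results.
Section~\ref{sec:stat} records a consequence for random samples.
The proofs are in Section~\ref{sec:proofs}; those of the two theorems use no outside result.

\section{Construction of the estimates}\label{sec:construction}

Throughout, $(E,d)$ is a compact metric space of diameter $1$.
It is geodesic: any $a,b\in E$ are the ends of an isometric copy of $[0,d(a,b)]$.
(For complete spaces, this is the same as the existence of midpoints.)
We fix a subset $E_n$ of $n\geq 2$ points and write
\[
\eps=d_H(E_n,E)=\max_{x\in E}\min_{z\in E_n}d(x,z)\in(0,1],
\qquad L=\diam(E_n).
\]

\subsection{Main result}

We recall the construction of \citet[Definition 4]{LG}, labelling the points of the ruler by $I_p=\{k2^{-p};\ k=0,\dots,2^p\}$.

\begin{definition}[Estimates by bisection]\label{def:bisection}
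For $a,b\in E_n$, call $z\in E_n\setminus\{a,b\}$ a candidate if $\max(d(a,z),d(b,z))\leq d(a,b)$.
If there are candidates, let $m_{ab}$ be any one that minimizes this maximum.

Choose $a_0,a_1\in E_n$ with $d(a_0,a_1)=L$ and let $A_0=(a_0,a_1)$.
Given $A_p=(a_t)_{t\in I_p}$, define $A_{p+1}$ by inserting $a_{(s+t)/2}=m_{a_sa_t}$ for all consecutive $s,t\in I_p$, provided all these points exist.
When $A_p$ exists, put for $u,v\in E_n$
\begin{align*}
d^+_{n,p}(u,v)&=\min\{|s-t|;\ s,t\in I_p,\ d(a_s,a_t)\geq d(u,v)\},\\
d^-_{n,p}(u,v)&=\max\{|s-t|;\ s,t\in I_p,\ d(a_s,a_t)\leq d(u,v)\}.
\end{align*}
Let $p_n$ be the largest $p\geq 0$ such that $A_p$ exists and $d^+_{n,p}=d^-_{n,p}$ on $A_p\times A_p$.
\end{definition}

The last condition holds for $p=0$, and it forces the $2^p+1$ points of $A_p$ to be distinct, so $p_n$ is well defined.
Le Gouic takes $p\geq1$; the two definitions agree whenever his applies.
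The following is \citet[Theorem 6]{LG}, with $20$ in place of $48$.

\begin{theorem}\label{thm:main}
For either choice of sign,
\[
\sup_{u,v\in E_n}|d(u,v)-d^\pm_{n,p_n}(u,v)|\leq \frac{20}{\log 2}\,\eps\,(1-\log\eps).
\]
\end{theorem}

\subsection{An estimate without the logarithm}

Let $R=\{d(u,v);\ u,v\in E_n\}$.
The function $D_d$ reveals $R$ as an ordered set, each element being represented by pairs of points.
The next construction uses nothing more.

\begin{definition}[Estimate by subtraction]\label{def:subtraction}
For $r\leq s$ in $R$, let
\[
s\ominus r=\min\{d(z,b);\ a,b,z\in E_n,\ d(a,b)=s,\ d(a,z)\leq r\}\in R.
\]
For $r\in R$, let $r^*=L\ominus r$ and
\[
(\sigma(r),T(r))=
\begin{cases}
(+1,\ r\ominus r^*)&\text{if } r\geq r^*,\\
(-1,\ r^*\ominus r)&\text{if } r<r^*.
\end{cases}
\]
The estimate is $\hat d_n(u,v)=\varphi(d(u,v))$, where, with $T^k$ the $k$-th iterate of $T$,
\[
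\varphi(r)=\frac12+\sum_{k\geq 1}2^{-k-1}\,\sigma(r)\,\sigma(T(r))\cdots\sigma(T^{k-1}(r)).
\]
\end{definition}

One should think of $r^*$ as $1-r$, and of $T$ as the inverted tent map $r\mapsto|2r-1|$.

\begin{theorem}\label{thm:linear}
The estimate $\hat d_n$ satisfies
\[
\sup_{u,v\in E_n}|d(u,v)-\hat d_n(u,v)|\leq 4\eps.
\]
\end{theorem}

This also sharpens the bound of \citet[Corollary 7]{LG} on the Gromov-Hausdorff distance $d_{GH}$.

\begin{corollary}\label{cor:gh}
There is an explicit metric $d_n$ on $E_n$, computed from the restriction of $D_d$ to $E_n$, such that $d_{GH}((E_n,d_n),(E,d))\leq 5\eps$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:linear} is optimal up to the constant.
In $E=[0,1]$, the samples $(k/(n-1))_{0\leq k<n}$ and $((k+\frac12)/n)_{0\leq k<n}$ give the same comparisons, and both have $\eps\leq 1/n$.
Their diameters differ by $1/n$, so every estimate errs by at least $\eps/2$ on one of them.
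\end{remark}

\section{Application to statistics}\label{sec:stat}

Corollary~\ref{cor:gh} holds for every sample, so for a random sample it gives
\[
\mathbb{E}\,d_{GH}((E_n,d_n),(E,d))\leq 5\,\mathbb{E}\,d_H(E_n,E).
\]
In the i.i.d.\ setting of \citet[Section 4]{LG}, with covering numbers of exponent $k$, the right side is $O((\log n/n)^{1/k})$.
This saves a factor $\log n$ in the rate obtained there.

\section{Proofs}\label{sec:proofs}

Both theorems rest on two facts, obtained by moving points of $E$ to their nearest points in $E_n$.
Moving the ends of a diameter gives $1-2\eps\leq L\leq 1$.
Moving a point of a geodesic shows that, for $a,b\in E_n$ and $0\leq t\leq d(a,b)$, some $z\in E_n$ satisfies
\begin{equation}\label{eq:split}
d(a,z)\leq t+\eps,\qquad d(z,b)\leq d(a,b)-t+\eps.
\end{equation}

\subsection{Main theorem \ref{thm:main}}

Take $t=d(a,b)/2$ in \eqref{eq:split}.
If $d(a,b)>2\eps$, then $d(a,z)$ and $d(b,z)$ are less than $d(a,b)$, so $z$ is a candidate.
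In that case $m_{ab}$ exists and
\begin{equation}\label{eq:mid}
\max(d(a,m_{ab}),d(b,m_{ab}))\leq \tfrac12 d(a,b)+\eps.
\end{equation}
If $d(a,b)\leq 2\eps$ and $m_{ab}$ exists, \eqref{eq:mid} still holds, since its left side is at most $d(a,b)$.

\begin{lemma}\label{lem:ruler}
Let $\delta_p=(4p+2)\eps$.
If $A_p$ exists, then $\bigl|d(a_s,a_t)-|s-t|\bigr|\leq\delta_p$ for all $s,t\in I_p$.
\end{lemma}

\begin{proof}
Call $[\alpha,\beta]$ dyadic if $\alpha,\beta$ are consecutive in some $I_k$ with $k\leq p$.
For such an interval,
\begin{equation}\label{eq:dyadic}
d(a_\alpha,a_\beta)\leq \beta-\alpha+2\eps,
\end{equation}
because this holds for $[0,1]$ and passes to both halves of an interval by \eqref{eq:mid}.

Let $s<t$ in $I_p$.
Start from $[0,1]$ and, in each of $p$ rounds, halve the pieces that have $s$ or $t$ in their interior.
This cuts $[0,1]$ into at most $2p+1$ dyadic intervals, with $s$ and $t$ among their ends.
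Summing \eqref{eq:dyadic} over the pieces inside $[s,t]$, and then over the at most $2p$ others, we get
\begin{align*}
d(a_s,a_t)&\leq t-s+\delta_p,\\
d(a_s,a_t)&\geq L-d(a_0,a_s)-d(a_t,a_1)\geq (1-2\eps)-(s+1-t+4p\eps)=t-s-\delta_p.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f$ be $d^+_{n,p_n}$ or $d^-_{n,p_n}$.
Both $f$ and $d$ take values in $[0,1]$, so we may assume $\eps<1/4$.
Let $p\geq0$ be the largest integer with $2\delta_p<2^{-p}$.

We first check that $p\leq p_n$.
If $k<p$ and $A_k$ exists, its consecutive points are at distance at least $2^{-k}-\delta_k>\delta_k\geq2\eps$, so $A_{k+1}$ exists.
Hence $A_p$ exists.
On $I_p$, the lemma and $2\delta_p<2^{-p}$ show that $|s-t|<|s'-t'|$ implies $d(a_s,a_t)<d(a_{s'},a_{t'})$.
Thus $d^+_{n,p}(a_s,a_t)=|s-t|=d^-_{n,p}(a_s,a_t)$, and $p\leq p_n$.

By its definition, $f$ is a nondecreasing function of $d$.
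For $t\in I_p$ we have $d^+_{n,p_n}(a_0,a_t)\leq t\leq d^-_{n,p_n}(a_0,a_t)$, so $f(a_0,a_t)=t$ by the definition of $p_n$.
Since $|d(a_0,a_t)-t|\leq\delta_p$, it follows that
\[
t\geq d(u,v)+\delta_p\ \Longrightarrow\ f(u,v)\leq t,
\qquad
t\leq d(u,v)-\delta_p\ \Longrightarrow\ f(u,v)\geq t.
\]
As $I_p$ has mesh $2^{-p}$ and $0\leq f\leq1$, this gives $|f(u,v)-d(u,v)|\leq\delta_p+2^{-p}$.

Finally, the choice of $p$ gives $4\eps<2^{-p}\leq4\delta_{p+1}$, whence
\[
\delta_p+2^{-p}\leq(20p+26)\eps\leq20(p+2)\eps\leq20\,\eps\log_2(1/\eps).\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:linear}}

\begin{proof}
For $r\leq s$ in $R$,
\begin{equation}\label{eq:sub}
s-r\leq s\ominus r\leq s-r+2\eps.
\end{equation}
The lower bound is the triangle inequality.
For the upper bound, take $a,b\in E_n$ with $d(a,b)=s$, and use \eqref{eq:split} with $t=r-\eps$ if $r\geq\eps$, or $z=a$ otherwise.

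By \eqref{eq:sub} and $1-2\eps\leq L\leq1$, every $r\in R$ satisfies
\[
|r+r^*-1|\leq2\eps
\qquad\text{and}\qquad
|r-r^*-\sigma(r)T(r)|\leq2\eps.
\]
So $2r$ is within $4\eps$ of $1+\sigma(r)T(r)$, while $2\varphi(r)=1+\sigma(r)\varphi(T(r))$ by the definition of $\varphi$.
Subtracting, we see that $M=\max_{r\in R}|r-\varphi(r)|$ satisfies $2M\leq M+4\eps$.
Hence $M\leq4\eps$.
\end{proof}

\subsection{Corollary \ref{cor:gh}}

\begin{proof}
For $u,v\in E_n$, put
\[
\rho(u,v)=\max_{w\in E_n}|\hat d_n(u,w)-\hat d_n(v,w)|,
\qquad
d_n(u,v)=\max\bigl(\rho(u,v),\tfrac1n\mathbf 1_{u\neq v}\bigr).
\]
Then $d_n$ is a metric, being the maximum of a pseudo-metric and a metric.
With $d$ in place of $\hat d_n$, the first formula returns $d(u,v)$ (this is Fr\'echet's embedding), so $|\rho-d|\leq8\eps$ by Theorem~\ref{thm:linear}.
Moreover $1/n\leq2\eps$, since $n$ closed balls of radius $\eps$ cover a geodesic of length $1$.
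Therefore $|d_n-d|\leq8\eps$ on $E_n$.

The Gromov-Hausdorff distance between two metrics on the same set is at most half their uniform distance \citep[Theorem 7.3.25]{BBI}.
We conclude that
\[
d_{GH}((E_n,d_n),(E,d))\leq d_{GH}((E_n,d_n),(E_n,d))+d_H(E_n,E)\leq5\eps.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem[Arias-Castro(2015)]{AC}
E.~Arias-Castro.
Some theory for ordinal embedding.
arXiv:1501.02861, 2015.

\bibitem[Burago et~al.(2001)]{BBI}
D.~Burago, Y.~Burago and S.~Ivanov.
\emph{A Course in Metric Geometry}.
Graduate Studies in Mathematics 33, American Mathematical Society, 2001.

\bibitem[Ellenberg and Jain(2019)]{EJ}
J.~S. Ellenberg and L.~Jain.
Convergence rates for ordinal embedding.
arXiv:1904.12994, 2019.

\bibitem[Fefferman et~al.(2025)]{FMR}
C.~Fefferman, J.~Marty and K.~Ren.
Recovering geodesic distances from noisy observations.
arXiv:2511.13025, 2025.

\bibitem[Hyers(1941)]{Hyers}
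D.~H. Hyers.
On the stability of the linear functional equation.
\emph{Proc. Nat. Acad. Sci. U.S.A.}, 27:222--224, 1941.

\bibitem[Kleindessner and von Luxburg(2014)]{KL}
M.~Kleindessner and U.~von Luxburg.
Uniqueness of ordinal embedding.
In \emph{Proceedings of COLT}, pages 40--67, 2014.

\bibitem[Le~Gouic(2015)]{LG}
T.~Le~Gouic.
Recovering metric from full ordinal information.
arXiv:1506.03762, 2015.

\end{thebibliography}

\end{document}
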